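# THE PRICE OF A MOVING ATTACKER IN RESILIENT ESTIMATION WITH BOUNDED-VARIANCE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Internet of Things (IoT) systems must estimate physical quantities from devices that are noisy and may be compromised. Chen, Kar, and Moura showed that strongly consistent estimation is possible when a fixed minority of the devices is attacked and the noise has finite covariance. This paper asks how much of that guarantee remains when both the attacked set and the noise distributions change over time. At each step, an adversary overwrites at most $S$ of the $N$ measurements, without seeing the current noise at the other devices. The noise is independent, with mean zero and uniformly bounded covariance. We prove that strong consistency is still possible whenever $1\le S<N/2$, and that the best exponent $\tau$ in an almost sure rate $t^{-\tau}$ lies between two absolute constant multiples of $1/S-2/N$. For $N=2S+1$, it is of order $1/S^2$. This quadratic loss disappears if the noise is uniformly bounded or is identically distributed over time.

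**Index Terms:** Estimation, Security, Mobile Adversary, Lower Bounds

## 1. INTRODUCTION

An urban sensing system may run unattended for years. During that time, devices are compromised and repaired, and the character of their errors changes with weather and age. Convergence guarantees for such systems should allow for both kinds of change.

Chen, Kar, and Moura [1] consider $N$ sensors that report noisy measurements of a parameter to a fusion center (FC). Their estimator averages each stream over time and saturates the innovations. It tolerates arbitrary attacks on a fixed set of fewer than $N/2$ sensors, with almost sure convergence exponents approaching $1/4$. The noise needs only mean zero and finite covariance, but its distribution is constant in time. The threshold $N/2$ cannot be raised [2].

This paper lets both the attacked set and the noise distributions vary. Time averaging then gives no protection. An adversary that visits the sensors in turn, adding $Nb$ to one measurement per step, shifts the limit of every average by $b$.

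We show that the threshold of [1] nevertheless survives, provided the adversary does not see the current noise at the sensors it leaves alone. We also determine the cost. If $S$ sensors are attacked per step, with $1\le S<N/2$, and the noise is independent and centered with bounded covariance, then the optimal exponent is of order
$$\frac1S-\frac2N=\frac{N-2S}{SN},$$
uniformly in $N$ and $S$. The impossibility proof is an explicit example that hides attacks of many different amplitudes in the tails of the noise. The matching estimator establishes the limit but is not computationally efficient.

Earlier convergence results mostly keep the attacked set fixed. Reference [3] extends [1] to networks with heterogeneous measurements, and reference [4] obtains square-root rates for online linear estimation with adversarial workers. Reference [5] finds optimal error exponents under Gaussian noise, and notes that the estimators it surveys break down if the attacked set varies. Mobile adversaries are classical in cryptography [6]. In estimation, reference [7] allows a varying set and guarantees bounded error under bounded noise. In contrast, we require the error to vanish and we bound only second moments. Our model also differs from Huber's contamination model [8], where consistency is impossible, because the attack budget holds at every step.

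We use several established ideas. Testing between convex hulls and building estimators from pairwise tests follow Le Cam [9] and Birgé [10]. The multilinear extension of majority is standard [11], and our example is related to moment matching for mixtures [12]. The new work lies in controlling unbounded amplitudes (Lemma 3) and exploiting them (Lemma 4).

Section 2 defines the model. Section 3 gives the estimator and the results, and Section 4 proves them. Section 5 evaluates the bounds, and Section 6 concludes.

## 2. BACKGROUND

At time $t=0,1,\ldots$, sensor $n\in\{1,\ldots,N\}$ reports
$$y_n(t)=\theta^*+w_n(t)+a_n(t),\tag{1}$$
where $\theta^*\in\mathbb R^M$ is unknown. The vectors $w_n(t)$ are independent, with mean zero and covariance at most $\sigma^2I$. Their distributions are unknown and may depend on both $n$ and $t$.

The attack $a_n(t)$ vanishes outside a set $\mathcal A_t$ with $|\mathcal A_t|\le S$. The adversary chooses $\mathcal A_t$ using $\theta^*$, the noise distributions, the entire past, and private randomness. It then reads the current measurements in $\mathcal A_t$ and replaces them arbitrarily. We write
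$$g=N-2S.$$

The FC knows $S$ and $\sigma$ and computes $x_t$ from the reports before time $t$. An exponent $\tau\ge0$ is *achievable* if some estimator satisfies
$$\mathbb P\Big(\lim_{t\to\infty}(t+1)^\tau\|x_t-\theta^*\|_2=0\Big)=1\tag{2}$$
for every parameter, noise sequence, and adversary. Let $\tau^*(N,S)$ be the supremum of the achievable exponents. For comparison, if the attacked set is a fixed minority, the coordinatewise median of the time averages achieves every $\tau<1/2$, by Kolmogorov's strong law.

Some limit on the adversary's knowledge is necessary. Suppose the measurements are binary with mean $1/2$, and the adversary sees all of them before choosing its target. For $p$ slightly above $1/2$, the quantile coupling of $\mathrm{Bin}(N,1/2)$ and $\mathrm{Bin}(N,p)$ has difference $0$ or $1$. By sometimes flipping one uniformly chosen zero, this adversary exactly simulates the parameter $p$. Consistency then fails even for $S=1$.

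We will reduce estimation to a rescaled test on a single step. A *pure law* with mean $\vartheta\in\{0,1\}$ and scale $R$ is a distribution of $u\in[-\infty,\infty]^N$ of the following form. The coordinates in a set $A$, with $|A|\le S$, are constants. The others, called *honest*, are independent with mean $\vartheta$ and variance at most $R^2$. Let $\mathcal C_\vartheta$ be the set of mixtures of these laws. An *$(N,S,R)$-test* is a bounded measurable function $f$ such that
$$(2\vartheta-1)\,\mu(f)\ge1\qquad\text{for all }\vartheta\in\{0,1\},\ \mu\in\mathcal C_\vartheta .$$

Here $\mu(f)=\int f\,d\mu$. We write $\|\mu\|$ for the total variation norm and $x_+=\max(x,0)$. Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide factors that depend only on $N$ and $S$.

## 3. RESILIENT ESTIMATION

### 3.1. Estimation Algorithm

We treat coordinates separately and rescale, so let $M=\sigma=1$. The FC uses only $N'=\min(N,3S)$ sensors. For all large $R$, Lemma 3 below provides an $(N',S,R)$-test $f_R$ with $\|f_R\|_\infty\le R^\kappa$, where $\kappa=CN'^2/(N'-2S)$ and $C$ is an absolute constant.

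Fix $0<\tau<1/(2\kappa)$. For each power of two $T$, the FC processes the epoch $T\le t<2T$ in three steps.

1. **Grid Selection:** Set $R=T^\tau$ and $\mathcal G=T^{-1}\mathbb Z\cap[-T,T]$.

2. **Pairwise Comparison:** For $a,b\in\mathcal G$ with $b-a\ge1/R$, accumulate
$$\sum_{t=T}^{2T-1}f_R\Big(\frac{y(t)-a\mathbf 1}{b-a}\Big),\tag{3}$$
where $y(t)$ collects the $N'$ reports. If the sum is positive, $b$ beats $a$. Otherwise $a$ beats $b$.

3. **Estimate Update:** Throughout the next epoch, output the smallest unbeaten grid point. Output $0$ if there is none, or if $R$ is too small for $f_R$ to be defined.

### 3.2. Estimation Performance

The main result identifies the order of the optimal exponent. Define
$$\kappa_0=2(S+1)+\sum_{k\ge1}2^k\big(N-S+1-2^{k+1}g\big)_+ .\tag{4}$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, in the model of Section 2, for all $M\ge1$, $\sigma>0$, and $1\le S<N/2$,*
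$$c\Big(\frac1S-\frac2N\Big)\le\tau^*(N,S)\le\frac1{\kappa_0}\le22\Big(\frac1S-\frac2N\Big).\tag{5}$$
*The upper bounds hold even if the attacked sets and the false reports are fixed in advance.*

The next statement shows that the order $1/S^2$ at $N=2S+1$ requires noise that is both unbounded and time varying.

**Proposition 1.** *Let $1\le S<N/2$. Suppose in addition that each sensor's noise distribution is constant in time, as in [1], or that the noise is uniformly bounded. Then every $\tau<1/(12S+6)$ is achievable.*

## 4. PERFORMANCE ANALYSIS

The proof of Theorem 1 rests on four lemmas. The first two are elementary.

**Lemma 1.** *Let $P$ have mean $\theta$ and variance at most $1$, and let $\gamma=|\theta'-\theta|\le1$. Some law $P'$ with mean $\theta'$ and variance at most $1$ satisfies $\|P-P'\|\le2\gamma$.*

*Proof.* With probability $\gamma$, replace the observation by $\theta+\operatorname{sign}(\theta'-\theta)$. The second moment about $\theta$ remains at most $1$. □

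Let $F_m$ be the multilinear polynomial in $m$ variables that equals $-1$ at points of $\{0,1\}^m$ with fewer than $\lceil m/2\rceil$ ones, and $+1$ at the other points of $\{0,1\}^m$.

**Lemma 2.** *We have $|F_m(v)|\le3^m\prod_n\max(1,|v_n|)$. For $\vartheta\in\{0,1\}$, there are constants $c_{K,\vartheta}$ such that*
$$F_m(v)=2\vartheta-1+\sum_{|K|\ge\lceil m/2\rceil}c_{K,\vartheta}\prod_{n\in K}(v_n-\vartheta).\tag{6}$$

*Proof.* Interpolation gives $|F_m(v)|\le\prod_n(|v_n|+|1-v_n|)$. Moreover, $F_m=2\vartheta-1$ at every Boolean point that differs from $\vartheta\mathbf 1$ in fewer than $\lceil m/2\rceil$ coordinates. Möbius inversion about $\vartheta\mathbf 1$ gives (6). □

Under a pure law, each product in (6) with $m=N$ contains an honest factor of mean zero. Thus $F_N$ has the correct mean, but it is unbounded. Clipping biases the honest factors, and the attacked factors amplify that bias. The next lemma overcomes this. Its idea is that, if large values are too frequent, they reveal attacked sensors, and the remaining sensors then reveal $\vartheta$.

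**Lemma 3.** *There is an absolute constant $C$ such that, for $0\le S<N/2$ and all sufficiently large $R$, some $(N,S,R)$-test satisfies $\|f\|_\infty\le R^{CN^2/g}$.*

*Proof.* Put $\epsilon(q)=\frac12\min(1,\sqrt{g/q})$, with $\epsilon(0)=\frac12$, and define
$$q_k=\frac g8\Big(\frac32\Big)^k,\qquad \Pi=\prod_{k\ge0}\frac1{1-\epsilon(q_k)}.$$
The product converges and does not depend on $g$. Set
$$C=10^{12}\Pi,\quad Z=N^2/g,\quad \kappa=CZ,\quad H=\lfloor\kappa/4\rfloor,\quad h=\lceil600\Pi Z/g\rceil,\quad m_0=10^6g.$$
Then $Z\ge N\ge g$ and $m_0h\le\kappa/100$. We use induction on $N$. For $S=0$, and hence for $N=1$, the argument will not invoke the induction hypothesis.

*Step 1: Separation.* The laws with mean $\vartheta$ and variance at most $R^2$ form a weakly compact set, by uniform integrability. Hence $\mathcal C_0$ and $\mathcal C_1$ are weakly compact convex sets of measures on $[-\infty,\infty]^N$.

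Suppose $\mathcal C_1-\mathcal C_0$ misses the ball $\{\|\nu\|\le4R^{-\kappa}\}$. The Hahn–Banach theorem gives a continuous $f$ with $\|f\|_\infty=1$ and $\inf_{\mathcal C_1}\mu(f)-\sup_{\mathcal C_0}\mu(f)\ge4R^{-\kappa}$. Subtracting the midpoint and multiplying by $R^\kappa/2$ gives the required test.

It therefore suffices, for large $R$, to derive a contradiction from
$$\|\mu_1-\mu_0\|\le4R^{-\kappa},\qquad\mu_\vartheta\in\mathcal C_\vartheta.\tag{7}$$

*Step 2: Conditioning on large values.* Let $v_n$ be $u_n$ clipped to $[-R^h,R^h]$, and define its level
$$z_n=\lfloor\log_R\max(1,|v_n|)\rfloor\in\{0,\ldots,h\}.$$
Since $|u_n-v_n|\le u_n^2/(4R^h)$, an honest coordinate satisfies
$$|\mathbb E v_n-\vartheta|\le R^{2-h},\qquad \mathbb E R^{2z_n}\le R^3.\tag{8}$$

Draw $\vartheta$ uniformly. Then draw a pure law $\pi$, with its set $A$, from the mixture defining $\mu_\vartheta$. Let $\Lambda_n=z_n$ for $n\in A$ and $\Lambda_n=0$ otherwise.

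A *pattern* is a vector $\ell\in\{0,\ldots,h\}^N$. Write $|\ell|$ for the sum of its entries, and $\ell_I$ for the pattern obtained by zeroing its entries outside $I$. With inequalities read coordinatewise, define
$$X(\ell)=2|\ell|+\log_R\mathbb P(\Lambda\ge\ell)\in[-\infty,\infty).$$
Then $X(0)=0$ and
$$X(\ell)\le X(\ell')+2|\ell-\ell'|\quad\text{if }\ell'\le\ell.\tag{9}$$

Let $\ell$ have support $J$, and let $\phi$ be a bounded function of the coordinates outside $J$. Define its deficit by $\operatorname{def}(\pi)=(1-(2\vartheta-1)\pi(\phi))_+$. Let $E$ be the event that $z_n\ge\ell_n$ for all $n\in J$. Independence under $\pi$ and (7) give
$$\mathbb P(\Lambda\ge\ell)\le\mathbb E\,\pi(E)\le\mathbb E[\pi(E)\operatorname{def}(\pi)]+2R^{-\kappa}\|\phi\|_\infty .$$
If $A\cap J=I$, then (8) and Markov's inequality give $\pi(E)\le R^{3N-2|\ell_{J\setminus I}|}\mathbf 1\{\Lambda\ge\ell_I\}$. Hence
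$$R^{X(\ell)}\lesssim \max_{I\subseteq J}R^{3N+2|\ell_I|}\,\mathbb E\big[\operatorname{def}(\pi);\,A\cap J=I,\ \Lambda\ge\ell_I\big]+R^{2|\ell|-\kappa}\|\phi\|_\infty.\tag{10}$$
We apply (10) to two choices of $\phi$.

*Step 3: A test on fewer sensors.* Suppose $|\ell|\le\kappa/2$, $X(\ell)>-\infty$, and $j=|J|\ge1$. Then $j\le S$. Put $s=S-\lceil3j/4\rceil$, so that $N-j-2s\ge g+j/2$. By induction, there is an $(N-j,s,R)$-test $\phi$ bounded by $R^{2CN^2/j}$. Its deficit vanishes when $|A\cap J|\ge3j/4$, and is always at most $2R^{2CN^2/j}$.

Thus (10) gives a set $I\subseteq J$ with $|I|<3j/4$ and
$$X(\ell)\le X(\ell_I)+2CN^2/j+3N+1\le X(\ell_I)+3\kappa g/j.$$
Here the choice $I=\emptyset$ accounts for the last term of (10).

Iterate until fewer than $m$ entries remain, and sum the geometric series. For every integer $m\ge1$ and every pattern with $|\ell|\le\kappa/2$, we obtain
$$X(\ell)\le X(\ell_I)+12\kappa g/m\quad\text{for some }I\text{ with }|I|<m.\tag{11}$$
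Taking $m=m_0$ and using $X(\ell_I)\le2m_0h$ yields
$$X(\ell)\le\kappa/20\quad\text{whenever }|\ell|\le\kappa/2.\tag{12}$$

*Step 4: The majority polynomial.* Now suppose $|\ell|\le\kappa/4$ and $X(\ell)\ge0$. Let $j=|J|$ and $i_0=\lfloor(j-g)/2\rfloor$. Take
$$\phi=F_{N-j}(v_{J^c})\,\mathbf 1\{\Sigma\le H\},\qquad\Sigma=\sum_{n\notin J}z_n .$$
By Lemma 2, $\|\phi\|_\infty\lesssim R^{H+N}$.

Consider a pure law with $A\cap J=I$ and $\Lambda_{J^c}=r$. Each product in (6) has at least $\lceil(N-j)/2\rceil-(S-|I|)=|I|-i_0$ honest factors. By (8), its mean is $O(R^{2N+|r|-h(|I|-i_0)_+})$. The cutoff changes the mean of $F_{N-j}$ by at most
$$\pi\big(|F_{N-j}|\mathbf 1\{\Sigma>H\}\big)\lesssim R^{N-H}\pi(R^{2\Sigma})\le R^{4N+2|r|-H}.$$
Therefore
$$\operatorname{def}(\pi)\lesssim R^{4N}\big(R^{|r|-h(|I|-i_0)_+}+R^{2|r|-H}\big).$$
If $|\Lambda_{J^c}|>H$, then $\phi=0$ and the deficit is $1$. In that case the same bound holds with any pattern $r\le\Lambda_{J^c}$ that has $|r|=H$.

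The number of patterns does not depend on $R$, so (10) gives
$$R^{X(\ell)}\lesssim\max_{I,r}R^{7N+X(\ell_I+r)}\big(R^{-|r|-h(|I|-i_0)_+}+R^{-H}\big)+R^{2|\ell|-\kappa+H+N},$$
where $r$ is supported outside $J$ and $|r|\le H$. We have $|\ell_I+r|\le\kappa/2$. By (12) and $\kappa\ge CN$, both terms involving $H$ are at most $R^{-1}$, whereas $R^{X(\ell)}\ge1$. Hence, for some such $I$ and $r$,
$$X(\ell)\le X(\ell_I+r)-|r|-h(|I|-i_0)_++8N.\tag{13}$$

*Step 5: Extremal patterns.* Let $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$ be the sorted entries of $\ell$. Define
$$\rho(\ell)=\sum_i\epsilon(i)\ell_{(i)},\qquad Y(\ell)=X(\ell)-\rho(\ell).$$
The function $\rho$ is monotone and subadditive, since it is the maximum of the weighted sum over all orderings. For real $j\ge0$, let $Y_j\ge0$ be the maximum of $Y$ over patterns with $|\ell|\le\kappa/2$ and at most $j$ nonzero entries.

Let $\ell$ attain $Y_j$. We first check that Step 4 applies to it. Certainly $X(\ell)\ge0$. Since $Y(\ell)\ge Y(\ell_I)$, inequality (11) gives
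$$\sum_{i\ge m}\epsilon(i)\ell_{(i)}\le\rho(\ell)-\rho(\ell_I)\le12\kappa g/m.$$
For $m\ge g$, it follows that $\sum_{m\le i<2m}\ell_{(i)}\le34\kappa\sqrt{g/m}$. Summing over $m=m_0,2m_0,4m_0,\ldots$ gives $|\ell|\le m_0h+0.12\kappa\le\kappa/4$.

Apply (13), and transfer entries from $\ell_I$ to $r$ until at most $(i_0)_+$ remain. This increases $|r|$ by at most $h(|I|-i_0)_+$. We obtain a pattern $p=\ell'+r$ with $|p|\le\kappa/2$ such that $\ell'\le\ell$ has at most $(j-g)_+/2$ nonzero entries and
$$X(\ell)\le X(p)-|r|+8N.$$

Fix $q\ge0$ and write $\epsilon=\epsilon(q)$. Split $r=r^++r^-$, where $r^+$ consists of the $\lfloor q\rfloor$ largest entries. Then $\rho(p)\le\rho(\ell)+|r^+|+\epsilon|r^-|$, and so
$$Y_j\le Y(p)-(1-\epsilon)|r^-|+8N.$$
We have $Y(p)\le Y_N$. By (9), we also have $Y(p)\le Y_{j'}+2|r^-|$ for any $j'\ge(j-g)_+/2+q$. Average these bounds with weights $(1+\epsilon)/2$ and $(1-\epsilon)/2$. With $\Delta_j=Y_N-Y_j$, the result is
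$$\Delta_{j'}\le\frac2{1-\epsilon(q)}(\Delta_j+8N).\tag{14}$$

*Step 6: The contradiction.* Let $j_k=\frac g2(2^k+(3/2)^k)$. Then $j_0=g$ and $j_k=j_{k+1}/2+q_k$. The least $k_*$ with $j_{k_*}\ge N$ satisfies $2^{k_*}\le4N/g$ and $\Delta_{j_{k_*}}=0$. Iterating (14) gives
$$\Delta_g\le8N\Pi\sum_{k=1}^{k_*}2^k\le64\Pi Z.$$
One more application, with $j=g$ and $q=j'=0$, gives $Y_N=\Delta_0\le288\Pi Z$.

Finally, apply (13) to $\ell=0$. For some $r$ with $|r|\le H$,
$$hg/2\le X(r)-|r|+8N\le Y_N+8N\le296\Pi Z.$$
But $hg/2\ge300\Pi Z$. This contradicts (7). □

The last lemma constructs the example.

**Lemma 4.** *Let $1\le S<N/2$ and $\kappa'<\kappa_0$. For all sufficiently large $R$, there are $\mu_0\in\mathcal C_0$ and $\mu_1\in\mathcal C_1$, supported on a finite subset of $\mathbb R^N$, with $\|\mu_1-\mu_0\|\le R^{-\kappa'}$.*

*Proof.* *Step 1: Amplitudes.* Put $G=g+1$. For integers $i\ge0$, define
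$$L_i=\sum_{k\ge1}2^{k-1}\big(S+G-2^k(i+G)\big)_+ .$$
This sequence is convex and nonincreasing, and it vanishes for $i\ge S-1$. It satisfies
$$L_i=2L_{2i+G}+(S-2i-G)_+,\qquad\kappa_0=2(S+1+L_{g-1}).\tag{15}$$
The numbers $\lambda_m=L_{m-1}-L_m$, for $1\le m\le S$, are therefore nonincreasing, with $\lambda_S=0$. For large $B$, set
$$B_m=B^{1+\lambda_m},\qquad V=B\log B,\qquad R^2=6SV.$$

All one-sensor measures will be supported on $\{0,\pm B_1,\ldots,\pm B_S\}$. Let $P_0$ give mass $V/z^2$ to each nonzero point $z$ of this set, and the remaining mass to $0$. Let $U_m$ be uniform on the points with $|z|\le B_m$. Writing $[z]$ for the unit mass at $z$, define
$$D_m=\frac{[B_m]-[-B_m]}{2B_m},\quad D=D_S,\quad P_1=P_0+D,\quad \xi_m=D-D_m,\quad\zeta_m=U_m-P_0 .$$
Each $P_\vartheta$ is a probability law with mean $\vartheta$ and second moment at most $2SV$, and $P_\vartheta\ge P_0/2$. Each $\xi_m$ and $\zeta_m$ has total mass zero and first moment zero.

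A product of $N$ measures will mean their tensor product averaged over all orderings. This product is commutative and multilinear. Define
$$\nu_\vartheta=\prod_{m=1}^N\gamma_m,\qquad\gamma_m=\begin{cases}(U_m+P_\vartheta)/2,&m\le S,\\ P_\vartheta,&m>S.\end{cases}$$
Then $\nu_\vartheta\in\mathcal C_\vartheta$. We call the positions $m\le S$ *slots*, and the others *honest positions*.

*Step 2: Permitted perturbations.* Fix $\vartheta$. A signed measure $\alpha$ can occupy position $m$ at *cost* $c$ if $|\alpha|\le c\gamma_m$. At an honest position we also require $\int(z-\vartheta)\,d\alpha=0$. The cost of a product whose factors occupy all $N$ positions is the product of their costs. The definitions give these costs, up to $O(1)$ factors:

| Factor | Position | Cost |
|---|---|---|
| $P_\vartheta$ | any | $1$ |
| $D$ | any slot | $1/B$ |
| $D_m$ | slot $m$ | $1/B_m$ |
| $\zeta_{m'}$, $m'\ge m$ | slot $m$ | $1$ |
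| $\zeta_{m'}$, $m'\ge m$ | honest | $B_m^2/V$ |
| $\xi_m$ | honest | $B_m/V$ |

Suppose $\beta=\prod_m\alpha_m$ has total mass zero and cost at most $2^{-N}$. We claim that $\nu_\vartheta+\beta\in\mathcal C_\vartheta$. Rescale the factors so that $|\alpha_m|\le\gamma_m/2$ for all $m$. Then $\nu_\vartheta+\beta$ is the average of $\prod_m(\gamma_m+s_m\alpha_m)$ over the sign vectors with $\prod_ms_m=1$. Every factor here is a nonnegative measure. After normalization, each honest factor has mean $\vartheta$ and is at most $3P_\vartheta$, so its variance is at most $R^2$. This proves the claim.

By convexity, $\nu_\vartheta\pm\beta\in\mathcal C_\vartheta$ for large $B$ whenever $\beta$ is a sum of $O(1)$ products, each of total mass zero and cost $o(1)$.

*Step 3: Expanding the difference.* Substitute $U_m=P_0+\zeta_m$. Then $\nu_1-\nu_0$ is a polynomial divisible by $D=P_1-P_0$. It is a combination of terms $\zeta_JDP_0^aP_1^b$, where $\zeta_J=\prod_{m\in J}\zeta_m$ and $J\subseteq\{1,\ldots,S\}$.

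In each term, let $P_\vartheta$ be the law with the larger exponent (either one in a tie), and expand the other law as $P_\vartheta\pm D$. This leaves $O(1)$ terms, with $O(1)$ coefficients, of the form
$$\zeta_JD^dP_\vartheta^{N-j-d},\qquad j=|J|,\quad1\le d\le(N-j+1)/2.\tag{16}$$
Put $e=j+d-S$, so that
$$2e\le G+j.\tag{17}$$

Place the factors of $\zeta_J$ in slots $1,\ldots,j$, in increasing order of index. If $e\le0$, all copies of $D$ fit in the remaining slots. The term then has cost $O(1/B)$.

*Step 4: Absorbing spare factors.* If $e\ge1$, fill slots $j+1,\ldots,S$ with copies of $D$, and put the copies of $P_\vartheta$ in honest positions. There remain $e$ spare copies of $D$ and $e$ empty honest positions.

Visit the slots in the order $m=S,S-1,\ldots,1$, stopping when no spare remains. Each visit uses $D=D_m+\xi_m$ to split the current product into two.

- If $m>j$, split the $D$ in slot $m$. In one product, $D_m$ stays in the slot. In the other, $\xi_m$ moves to an honest position and a spare $D$ takes the slot.
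- If $m\le j$, split a spare $D$. In one product, $D_m$ takes the slot and the $\zeta$ factor moves to an honest position. In the other, the $\zeta$ factor stays and $\xi_m$ takes an honest position.

Call a visit *absorbing* if it uses a spare. By the table, an absorbing visit multiplies the cost bound by $O(B_m/V)=O(B^{\lambda_m}/\log B)$. A nonabsorbing visit multiplies it by $O(B^{-\lambda_m})$. The initial bound, for the factors already placed, is $O(B^{-(S-j)})$.

Consider a final product in which all spares were used, after visits to slots $i+1,\ldots,S$. Exactly $e$ visits were absorbing. Every visit to a slot $m\le j$ is absorbing, so $j\le i+e$. With (17), this gives $j\le i+e\le2i+G$.

Since $\lambda_m$ is nonincreasing, its sum over the absorbing visits is at most $L_i-L_{i+e}$. Its sum over the other visits is at least $L_{i+e}$. The exponent of $B$ in the cost is therefore at most
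$$L_i-2L_{i+e}-(S-j)\le L_i-2L_{2i+G}-(S-2i-G)_+=0,$$
by (15). Such a product has cost $O(1/\log B)$.

Now consider a final product in which a spare remains. All slots were visited, and at most $e-1$ visits were absorbing. Thus $j\le e-1$. It follows that $d\ge S+1$, and (17) gives $e\le g$.

Each of the $d$ factors descended from $D$ has norm at most $2/B$. Each nonabsorbing visit leaves one of them with norm $B^{-1-\lambda_m}$, and these $\lambda_m$ sum to at least $L_{g-1}$. All other factors have norm at most $2$. Such a product has norm $O(B^{-(S+1)-L_{g-1}})=O(B^{-\kappa_0/2})$.

*Step 5: The two laws.* We have written
$$\nu_1-\nu_0=\beta_0+\beta_1+\eta,\qquad\|\eta\|\lesssim B^{-\kappa_0/2},$$
where $\beta_\vartheta$ is a sum of $O(1)$ products of cost $o(1)$ for the mean $\vartheta$. Each of these products has a factor of total mass zero. By Step 2, $\mu_0=\nu_0+\beta_0\in\mathcal C_0$ and $\mu_1=\nu_1-\beta_1\in\mathcal C_1$. Their difference is $\eta$, and $B=R^{2-o(1)}$. □

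*Proof of Theorem 1.* Again take $M=\sigma=1$. For the upper bound on $\tau^*$, any additional coordinates can be set to zero.

*Achievability.* Consider a late epoch, and let $\theta'$ be a grid point nearest to $\theta^*$. Condition on the past, on $\mathcal A_t$, and on the attacked reports. The other reports are then independent, with mean $\theta^*$ and variance at most $1$.

Take a comparison that involves $\theta'$. By Lemma 1, the conditional law of the argument of $f_R$ in (3) is within $2N/T$ in norm of the class $\mathcal C_\vartheta$ corresponding to $\theta'$. The conditional mean of each summand therefore favors $\theta'$ by at least $1-2NR^\kappa/T\ge1/2$. By Azuma's inequality, $\theta'$ loses with probability at most $\exp(-T^{1-2\tau\kappa}/32)$.

There are at most $2T^2$ opponents. By the Borel–Cantelli lemma, almost surely $\theta'$ wins all its comparisons in all late epochs. Every unbeaten point is then within $T^{-\tau}$ of $\theta'$. Hence $\tau^*\ge1/(2\kappa)$. Since $\kappa\le9CSN/g$, the first inequality in (5) holds with $c=1/(18C)$.

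*Impossibility.* Fix an estimator and $0<\kappa'<\kappa_0$. Choose small numbers $\delta_k>0$, for $k\ge1$, and put $t_k=\lfloor\delta_k^{-\kappa'}/5\rfloor$ and $t_0=0$. Let $\delta_k$ decrease so fast that $t_k$ increases, $\delta_{k+1}\le\delta_k/8$, and $\sum_k2Nt_k\delta_{k+1}\le0.1$.

We build an auxiliary process block by block, starting from $\theta_0=0$. For $t_{k-1}\le t<t_k$, let
$$y(t)=\theta_{k-1}\mathbf 1+\delta_ku(t),$$
where the $u(t)$ are independent draws from the law $\mu_\vartheta$ of Lemma 4 with $R=1/\delta_k$. The two choices of $\vartheta$ change the probability of any event determined before time $t_k$ by at most $0.1$. For at least one choice, $\theta_k=\theta_{k-1}+\vartheta\delta_k$ therefore satisfies
$$\mathbb P\big(|x_{t_k}-\theta_k|\ge\delta_k/2\big)\ge0.45.$$
Make that choice and continue.

Let $\theta^*=\lim_k\theta_k$, so that $|\theta^*-\theta_k|\le2\delta_{k+1}\le\delta_k/4$. Use Lemma 1 to move every honest law in every block to the mean $\theta^*$. In total, this changes probabilities by at most $0.1$. With probability at least $0.35$, we then have $|x_{t_k}-\theta^*|\ge\delta_k/4$ for infinitely many $k$.

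The resulting process draws a pure law independently at each step and then samples from it. By Fubini's theorem, the same probability bound holds for some deterministic sequence of pure laws. That sequence specifies admissible noise distributions, attacked sets, and false reports. Since $t_k^{1/\kappa'}\delta_k$ is bounded away from zero, (2) fails for $\tau=1/\kappa'$. Thus $\tau^*\le1/\kappa_0$.

*The size of $\kappa_0$.* Note that $SN/g=S+2S^2/g$. If $S<8g$, then $\kappa_0\ge2S\ge\frac2{17}SN/g$. Otherwise, choose $k\ge1$ with $x=2^{k+1}g\in(S/4,S/2]$. Keeping only this term of the sum in (4) gives
$$\kappa_0\ge2S+\frac{x(S-x)}{2g}\ge2S+\frac{3S^2}{32g}\ge\frac3{64}\frac{SN}g.$$
In both cases, $1/\kappa_0\le22g/(SN)$. □

*Proof of Proposition 1.* Use $2S+1$ sensors and the same epochs. Put $\delta=T^{-\tau}$, with $0<\tau<1/(12S+6)$. Let $v_n$ be the report clipped to $[-\delta^{-2},\delta^{-2}]$. Under either assumption, in a late epoch, an unattacked $v_n$ has a mean $m_n$ that does not depend on time. Moreover, $|m_n-\theta^*|\le(1+|\theta^*|^2)\delta^2/4$.

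The candidates are now vectors with entries in $\mathcal G\cap[-\delta^{-2},\delta^{-2}]$ that differ from one another by at most $\delta$. Compare candidates $a$ and $b$ whenever $b_n-a_n\ge\delta$ for all $n$. To do so, sum $F_{2S+1}(u)$ over the epoch, with $u_n=(v_n-a_n)/(b_n-a_n)$. Each summand is $O(\delta^{-6S-3})$.

In late epochs, the vector $a^*$ obtained by rounding $(m_n)$ to the grid is a candidate. In its comparisons, each unattacked $u_n$ has mean within $1/(T\delta)$ of the corresponding $\vartheta$. By (6), the conditional mean of each summand favors $a^*$ by $1-O(\delta^{-6S-3}/T)$.

There are polynomially many candidates, and $(6S+3)\tau<1/2$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely $a^*$ eventually wins all its comparisons. Every unbeaten candidate then has first entry within $3\delta$ of $a_1^*$. Outputting that entry achieves every exponent below $\tau$. □

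## 5. NUMERICAL EXAMPLES

The table evaluates the proved bounds; it does not report simulations. The first two rows use the network size of [1].

| $N$ | $S$ | Optimal exponent, varying noise distributions | Optimal exponent, constant noise distributions |
|---|---|---|---|
| 50 | 15 | $\le1/32$ | $\ge1/186$ |
| 50 | 24 | $\le1/132$ | $\ge1/294$ |
| 101 | 50 | $\le1/982$ | $\ge1/606$ |
| 1001 | 500 | $\le1/84822$ | $\ge1/6006$ |

At $N=50$, these bounds do not separate the two noise models. In the third row they do, and in the last row time variation reduces the optimal exponent by a factor greater than $14$. With a fixed attacked set, every exponent below $1/2$ is achievable in all four rows, under either noise model.

These comparisons are asymptotic. The example in Lemma 4 uses very large amplitudes, and the constant $c$ produced by our proof is very small.

## 6. CONCLUSION

We studied how far the resilience guarantee of [1] extends when the attacked set and the noise distributions both vary. For independent, centered noise with bounded covariance, and an adversary that cannot see the current noise at unattacked sensors, strong consistency remains possible whenever fewer than half of the sensors are attacked per step. The optimal exponent is of order $1/S-2/N$. Its exact value, and an efficient estimator that attains its order, remain open.
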